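\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Hd}{\mathbb{H}_d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}

\title{On the Markov property of the eigenvalues of a Hermitian L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
Let $X$ be a L\'evy process of $d\times d$ Hermitian matrices, started at zero and with absolutely continuous distributions. For $d\geq3$ it is shown that the eigenvalues of $X$ form a Markov process if and only if $X$ is an Esscher transform of a L\'evy process invariant under unitary conjugation. No moments are assumed. The same holds for $d=2$ if the jumps have rank one, or if no nonzero traceless linear functional of $X$ is monotone. This is a converse to the theorem of Dyson and to its extension to Brownian motion with drift. The proof rests on a corresponding result for the orbits, under any compact linear group, of a random walk which is spread out and two-sided.
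\end{abstract}

\section{Introduction}

Hermitian L\'evy processes give a common framework for Hermitian Brownian motion, for matrix subordinators, and for the matrix models of free infinitely divisible laws of Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD}. In the Brownian case with GUE covariance, Dyson \cite{Dy} found that the eigenvalues solve
\begin{equation}\label{dyson}
\dd\lambda_i(t)=\dd B_i(t)+\sum_{j\neq i}\frac{\dd t}{\lambda_i(t)-\lambda_j(t)},\qquad 1\leq i\leq d,
\end{equation}
with independent Brownian motions $B_i$. The eigenvectors are absent from (\ref{dyson}), and the eigenvalues form a Markov process. P\'erez-Abreu and Rocha-Arteaga \cite{PR} considered an absolutely continuous Hermitian L\'evy process $X$ with a general triplet. They studied the jumps of its eigenvalues, especially when the jumps of $X$ have rank one, and wrote an analogue of (\ref{dyson}). The coefficients of their equation involve the eigenvectors. It is therefore natural to ask for which $X$ the eigenvalues are still Markov.

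Invariance under unitary conjugation is sufficient, and Katori and Tanemura \cite[Sec.~4]{KT} suggested it as the condition under which the eigenvalue equations of a continuous matrix process become Markovian. It is not necessary for the Markov property in the filtration of the eigenvalues. Rogers and Pitman \cite{RP} showed that the modulus of a Brownian motion with drift, started at zero, is Markov. The same is true of the eigenvalues of Hermitian Brownian motion with a matrix drift (see \cite[Sec.~3.5]{AOW}) and of the generalized Wishart processes treated by Dieker and Warren \cite{DW}. All these examples are exponential changes of measure of invariant processes.

The negative results known to us concern particular models. The closest is that of Fukushima, Tanida and Yano \cite{FTY}: the eigenvalues of Dyson's $2\times2$ process are no longer Markov if the off-diagonal entry is multiplied by a positive constant other than one. See also \cite{ANvM} for three consecutive minors and \cite{Pe} for kinetic Brownian motion. For random walks on finite groups the analogous question, known as weak lumpability, is studied in \cite{CGRW}.

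The purpose of this paper is to show that, among absolutely continuous processes, exponential changes of measure account for every example. For such an $X$ with $X_0=0$ and $d\geq3$, the eigenvalues are Markov if and only if
\begin{equation}\label{ess}
\mathbb{P}(X_t\in\dd x)=e^{\tr(\Theta x)-\kappa t}\,\mathbb{P}(Z_t\in\dd x),\qquad t\geq0,
\end{equation}
for a traceless Hermitian matrix $\Theta$, a constant $\kappa$ and a unitarily invariant L\'evy process $Z$. For $d=2$ we obtain this when the jumps have rank one, or when $X$ is two-sided, meaning that $\tr(aX_t)$ is not monotone for any traceless $a\neq0$. Neither moments nor time homogeneity are assumed. The difficulty is that $X$ has a single starting point, so one cannot test the Markov property by starting from two conjugate matrices.

The paper is organized as follows. Section 2 collects preliminaries, including the sufficiency of (\ref{ess}). In Section 3 we prove necessity for two-sided, spread out random walks and an arbitrary compact group (Theorem \ref{walk}). At a small cost in entropy, the walk can be sent far away in a uniformly chosen direction and kept there. Its radial increments then carry information on that direction, and the Markov property forces this information to be already contained in the present orbit. In Section 4 we use small times to show that two-sidedness follows from the Markov property if $d\geq3$ or if the jumps have rank one (Theorem \ref{two}). Section 5 contains the characterization (Theorem \ref{main}) and its consequences. One of them is that the Brownian example with drift is exceptional: if an absolutely continuous invariant process has non-scalar jumps, every non-scalar drift destroys the Markov property.

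\section{Preliminaries on invariant processes and Esscher transforms}

All L\'evy processes and random walks start at zero. A process is called \emph{Markov} if, at every time, its past and its future are conditionally independent given its present.

\subsection{Hermitian L\'evy processes and their eigenvalues}

Let $d\geq2$ and let $\Hd$ be the space of $d\times d$ Hermitian matrices with $\la x,y\ra=\tr(xy)$. We write $W$ for the traceless matrices and $x^\circ=x-d^{-1}\tr(x)I$. The unitary group $U(d)$, with Haar probability $\dd U$, acts irreducibly on $W$ by conjugation. In particular, the conjugates of any nonzero element span $W$. The vector of eigenvalues of $x$, in decreasing order, is $\lambda(x)$. We identify vectors with diagonal matrices.

The matrices with a multiple eigenvalue form a closed set, covered by finitely many submanifolds of codimension at least three (see \cite[Sec.~3.1]{Pe}). Let $\dg_U(\xi)$ be the diagonal of $U^*\xi U$, so that
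\[
\la D,\dg_U\xi\ra=\la UDU^*,\xi\ra\qquad\text{for diagonal }D.
\]
If $x=U\lambda(x)U^*$ has simple spectrum, put $\dg_x=\dg_U$. Then $\lambda$ is smooth near $x$ and, by Hadamard's formula, its derivative at $x$ is $\dg_x$.

Let $X$ be a L\'evy process in $\Hd$ with triplet $(\mathcal{A},\nu,\Psi)$, relative to the truncation $\xi1_{\{\|\xi\|\leq1\}}$. We write $Y=X^\circ$ and $\lambda_t=\lambda(X_t)$. Note that $\lambda(Y_t)$ is a function of $\lambda_t$. We say that $X$
\begin{itemize}
\item is \emph{absolutely continuous} if $X_t$ has a density on $\Hd$ for every $t>0$;
\item is \emph{invariant} if $UXU^*$ has the law of $X$ for every $U\in U(d)$;
\item has \emph{jumps of rank one} if $\nu$ is concentrated on matrices of rank one;
\item is \emph{two-sided} if $\mathbb{P}(\la a,X_1\ra>0)>0$ for every nonzero $a\in W$.
\end{itemize}
By \cite[Thm.~24.11]{Sa}, $X$ fails to be two-sided exactly when $\la a,X\ra$ is a subordinator for some nonzero $a\in W$.

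\subsection{Esscher transforms}

More generally, let $G$ be a compact group of orthogonal transformations of a Euclidean space $E$, and let $\pi:E\to E/G$ be the orbit map. Let $F$ be the subspace of fixed vectors and $W=F^\perp$, assumed nonzero. We write $x=x^F+x^\circ$ for the corresponding decomposition. Both $x^F$ and $\|x^\circ\|$ are functions of $\pi(x)$. For $\Theta\in W$ put
\[
h_\Theta(x)=\int_Ge^{\la\Theta,gx\ra}\dd g .
\]
This is a function of $\pi(x)$. Since $\int_Gg\Theta\,\dd g=0$, Jensen's inequality gives $h_\Theta\geq1$. For $U(d)$ acting on $\Hd$ we have $F=\R I$, we may take $\pi=\lambda$, and $h_\Theta$ is the Harish-Chandra--Itzykson--Zuber integral.

Let $Z$ be a L\'evy process or a random walk in $E$ with $e^\kappa=\E e^{\la\Theta,Z_1\ra}<\infty$. Weighting its law on $[0,t]$ by $e^{\la\Theta,Z_t\ra-\kappa t}$ defines a process of the same kind, the \emph{Esscher transform} of $Z$ with parameter $\Theta$; see \cite[Thm.~25.17 and Sec.~33]{Sa}. The next fact is essentially known, and we use the change of measure argument of \cite{DW}.

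\begin{proposition}\label{suff}
Let $Z$ be $G$-invariant and let $X$ be its Esscher transform with parameter $\Theta\in W$. Then $\pi(X)$ is a time-homogeneous Markov process with transition kernel
\begin{equation}\label{doob}
e^{-\kappa t}\,\frac{h_\Theta(\ell')}{h_\Theta(\ell)}\,K_t(\ell,\dd\ell'),
\end{equation}
where $K_t(\pi(x),\cdot)$ is the law of $\pi(x+Z_t)$.
\end{proposition}

\begin{proof}
By invariance $K_t$ is well defined, $\pi(Z)$ is Markov with kernel $K_t$, and $K_th_\Theta=e^{\kappa t}h_\Theta$. Let $\Phi\geq0$ be a functional of the path of orbits on $[0,t]$. The process $gZ$ has the same law and the same orbits as $Z$, so
\[
\E\Phi(\pi(X))=\E\big[\Phi(\pi(Z))e^{\la\Theta,gZ_t\ra-\kappa t}\big],\qquad g\in G.
\]
Averaging over $g$ shows that $\pi(X)$ is the Doob transform of $\pi(Z)$ by $h_\Theta$.
\end{proof}

\subsection{Lower bounds on densities and relative entropy}

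For a probability $\mu$ on $E$, let $O(\mu)$ be the open set of points near which $\mu$ dominates a positive multiple of Lebesgue measure. Directly from the definition,
\begin{equation}\label{O}
O(\mu)\subset\supp\mu,\qquad O(\mu)+\supp\mu'\subset O(\mu*\mu').
\end{equation}
If $\mu$ is not singular then $O(\mu*\mu)\neq\varnothing$, because the convolution square of a bounded integrable function is continuous.

We write $H(\alpha|\beta)$ for relative entropy. We shall use its chain rule, the fact that it decreases under measurable maps, and Pinsker's inequality in the form $(\int f\dd\alpha-\int f\dd\beta)^2\leq2H(\alpha|\beta)$ for $|f|\leq1$.

\section{Random walks with a Markov process of orbits}

In this section $G$ and $E$ are general. We consider two conditions on a probability $\mu$ on $E$.
\begin{itemize}
\item[\textbf{S}] (spread out) Some convolution power of $\mu$ is not singular with respect to Lebesgue measure.
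\item[\textbf{T}] (two-sided) $\mu\{x:\la a,x\ra>0\}>0$ for every nonzero $a\in W$.
\end{itemize}
Both are preserved when $\mu$ is replaced by an equivalent measure.

\subsection{Two inexpensive changes of measure}

The first lemma uses the truncation familiar from the lower bound in Cram\'er's theorem \cite[Sec.~2.2]{DZ}.

\begin{lemma}\label{tilt}
Assume \textbf{T}. The function $L(p)=\int e^{\la p,x\ra}\mu(\dd x)$, $p\in W$, attains its minimum $\rho\in(0,1]$ at some point $-\Theta$. Put $\mu_0(\dd x)=\rho^{-1}e^{-\la\Theta,x\ra}\mu(\dd x)$. For every $\varepsilon>0$ there is a compactly supported probability $\mu'$ with mean in $F$ and $H(\mu'|\mu_0)\leq\varepsilon$.
\end{lemma}

\begin{proof}
By \textbf{T} and compactness of the unit sphere, there are $\eta,R_0>0$ such that
\[
\mu\{\|x\|\leq R_0,\ \la a,x\ra>\eta\}\geq\eta\qquad\text{for all unit }a\in W.
\]
Hence $L(p)\geq\eta e^{\eta\|p\|}$. As $L$ is lower semicontinuous and $L(0)=1$, the first claim follows. Moreover $\int e^{\la p,x\ra}\mu_0(\dd x)\geq1$ for all $p\in W$.

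Let $L_R(p)=\int_{\|x\|\leq R}e^{\la p,x\ra}\mu_0(\dd x)$. The same lower bound, applied to $\mu_0$, shows that for large $R$ the smooth function $L_R$ has a minimizer $p_R\in W$, bounded uniformly in $R$. The probability
\[
\mu_R(\dd x)=L_R(p_R)^{-1}e^{\la p_R,x\ra}1_{\{\|x\|\leq R\}}\mu_0(\dd x)
\]
has mean orthogonal to $W$, and so $H(\mu_R|\mu_0)=-\log L_R(p_R)$. Along a sequence $R\to\infty$ on which $p_R$ converges, Fatou's lemma gives $\liminf L_R(p_R)\geq1$.
\end{proof}

\begin{lemma}\label{ball}
Assume \textbf{S} and \textbf{T}. There are an integer $r\geq1$, $z\in F$ and $c>0$ such that, for every $m\geq1$, $\mu^{*rm}$ dominates $c^m$ times Lebesgue measure on the ball $B(mz,m)$.
\end{lemma}

\begin{proof}
By \textbf{S}, some $O(\mu^{*k})$ contains a ball $B(x,\delta)$. By \textbf{T}, the convex cone generated by $\{s^\circ:s\in\supp\mu\}$ lies in no closed half-space of $W$, so it equals $W$. Write $-x^\circ=\sum_ic_is_i^\circ$ with $c_i\geq0$ and $s_i\in\supp\mu$. Put
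\[
y_N=Nx+\sum_i\lfloor Nc_i\rfloor s_i,\qquad r=Nk+\sum_i\lfloor Nc_i\rfloor .
\]
By (\ref{O}), $B(y_N,N\delta)\subset O(\mu^{*r})$, while $y_N^\circ$ stays bounded. Fix $N$ so large that this ball contains the closure of $B(z,2)$, where $z=y_N^F$. Then $\mu^{*r}$ dominates $c'$ times Lebesgue measure on $B(z,2)$ for some $c'>0$.

If $y\in B(mz,m)$, every path from $0$ to $y$ in $m$ steps whose $j$th point lies in $B(jy/m,1/2)$ has all its steps in $B(z,2)$. Hence $\mu^{*rm}$ has density at least $(c')^m\operatorname{vol}(B(0,1/2))^{m-1}$ on $B(mz,m)$.
\end{proof}

\subsection{The characterization for random walks}

\begin{theorem}\label{walk}
Let $(S_n)$ be a random walk in $E$ whose step law $\mu$ satisfies \textbf{S} and \textbf{T}. Then $(\pi(S_n))$ is Markov if and only if $e^{-\la\Theta,x\ra}\mu(\dd x)$ is a finite $G$-invariant measure for some $\Theta\in W$.
\end{theorem}

\begin{proof}
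Sufficiency is Proposition \ref{suff}. Assume that $(\pi(S_n))$ is Markov, and take $\Theta,\rho,\mu_0$ from Lemma \ref{tilt}. We show that $\mu_0$ is invariant. Fix $\varepsilon>0$ and a corresponding $\mu'$, with mean $b\in F$. Let $r,z,c$ be given by Lemma \ref{ball} for $\mu_0$. Below $n\to\infty$ and $m=\lceil n^{3/4}\rceil$.

\emph{Step 1: an entropy bound.} We define four laws for a path $(x_0,\dots,x_n)$ in $E$. Let $\mathsf{P}$ be the law of $(S_{rm},\dots,S_{rm+n})$, and let $\mathsf{P}_0$ be the same law for the walk with steps $\mu_0$. Thus
\[
\dd\mathsf{P}_0=\rho^{-(rm+n)}e^{-\la\Theta,x_n\ra}\dd\mathsf{P}.
\]
Next let $\dd\widetilde{\mathsf{P}}=c_n^{-1}e^{-\|\Theta\|\|x_n^\circ\|}\dd\mathsf{P}$, where $c_n$ is the normalizing constant. This weight is a positive function of $\pi(x_n)$, so $\ell_k=\pi(x_k)$ is still a Markov chain under $\widetilde{\mathsf{P}}$. Since $|\la\Theta,x\ra|\leq\|\Theta\|\|x^\circ\|$, we have $c_n\leq\rho^{rm+n}$, and therefore
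\[
\dd\mathsf{P}_0/\dd\widetilde{\mathsf{P}}\leq e^{2\|\Theta\|\|x_n^\circ\|}.
\]
Finally, under $\mathsf{Q}$ let $x_0$ be uniform on $B(mz,m)$, and let the increments $\xi_j=x_{j+1}-x_j$ be independent of $x_0$ and i.i.d.\ with law $\mu'$. By the two lemmas, $H(\mathsf{Q}|\mathsf{P}_0)\leq n\varepsilon+O(m)$. Also $\E_{\mathsf{Q}}\|x_n^\circ\|=O(m)$, because $\xi_j^\circ$ is bounded and centered. Hence
\begin{equation}\label{ent}
H(\mathsf{Q}|\widetilde{\mathsf{P}})\leq n\varepsilon+o(n).
\end{equation}

\emph{Step 2: use of the Markov property.} Let $f:\R\times F\to[-1,1]$ be Lipschitz and put
\[
D_j=f\big(\|x_{j+1}^\circ\|-\|x_j^\circ\|,\ \xi_j^F\big).
\]
This is a function of $(\ell_j,\ell_{j+1})$. Let $\mathcal{G}_j=\sigma(\ell_0,\dots,\ell_j)$. Under $\widetilde{\mathsf{P}}$, the conditional mean of $D_j$ given $\mathcal{G}_j$ is a function $g_j(\ell_j)$, with $|g_j|\leq1$. Project (\ref{ent}) onto the path of orbits, and apply the chain rule and Pinsker's inequality. This gives
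\[
\sum_{j<n}\E_{\mathsf{Q}}\big(\E_{\mathsf{Q}}[D_j|\mathcal{G}_j]-g_j(\ell_j)\big)^2\leq2n\varepsilon+o(n).
\]
So there is $k=k(n)\in[n/2,n)$ with
\begin{equation}\label{onek}
\E_{\mathsf{Q}}\big(\E_{\mathsf{Q}}[D_k|\mathcal{G}_k]-g_k(\ell_k)\big)^2\leq4\varepsilon+o(1).
\end{equation}

\emph{Step 3: what the past reveals under $\mathsf{Q}$.} For a unit vector $\theta\in W$ and a probability $\alpha$ on $E$, put
\[
\varphi_\alpha(\theta)=\int f(\la\theta,\xi\ra,\xi^F)\,\alpha(\dd\xi).
\]
This is continuous in $\theta$. Let $\theta_j=x_j^\circ/\|x_j^\circ\|$. Under $\mathsf{Q}$, Kolmogorov's inequality shows that $\max_j\|x_j^\circ-x_0^\circ\|$ is of order $\sqrt n=o(m)$ in probability. On the other hand, $\|x_0^\circ\|/m$ has a fixed law with no atom at zero. Thus, in probability, $\min_j\|x_j^\circ\|\to\infty$ and $\max_j\|\theta_j-\theta_0\|\to0$. The $\xi_j$ are bounded, so
\[
\max_j|D_j-D_j'|\to0\quad\text{in }L^2(\mathsf{Q}),\qquad\text{where }D_j'=f(\la\theta_0,\xi_j\ra,\xi_j^F).
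\]
Given $x_0$, the $D_j'$ are i.i.d.\ with mean $\varphi_{\mu'}(\theta_0)$. Hence the $\mathcal{G}_k$-measurable variable $k^{-1}\sum_{j<k}D_j$ differs from $\varphi_{\mu'}(\theta_0)$ by $o(1)$ in $L^2(\mathsf{Q})$. Also $\E_{\mathsf{Q}}[D_k'|x_0,\dots,x_k]=\varphi_{\mu'}(\theta_0)$. Consequently, in $L^2(\mathsf{Q})$,
\[
\E_{\mathsf{Q}}[D_k|\mathcal{G}_k]=\E_{\mathsf{Q}}[\varphi_{\mu'}(\theta_0)|\mathcal{G}_k]+o(1)=\varphi_{\mu'}(\theta_0)+o(1)=\varphi_{\mu'}(\theta_k)+o(1).
\]
Inserting this in (\ref{onek}) gives
\begin{equation}\label{near}
\E_{\mathsf{Q}}\big(\varphi_{\mu'}(\theta_k)-g_k(\pi(x_k))\big)^2\leq4\varepsilon+o(1).
\end{equation}

\emph{Step 4: conclusion.} The law of $x_k$ is within $O(\sqrt n/m)$, in total variation, of the uniform law on $B(mz+kb,m)$. We may therefore use the latter law in (\ref{near}). The center of this ball lies in $F$. So the uniform law is $G$-invariant, and it makes $\theta_k$ uniform on the unit sphere of $W$. Under it, the conditional mean of $\varphi_{\mu'}(\theta_k)$ given $\pi(x_k)$ is $\overline{\varphi}_{\mu'}(\theta_k)$, where $\overline{\varphi}(\theta)=\int_G\varphi(g\theta)\dd g$. Letting $n\to\infty$, we obtain
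\[
\|\varphi_{\mu'}-\overline{\varphi}_{\mu'}\|_{L^2}^2\leq4\varepsilon
\]
for the uniform probability on that sphere. By Pinsker's inequality, $|\varphi_{\mu'}-\varphi_{\mu_0}|\leq\sqrt{2\varepsilon}$ everywhere. Since $\varepsilon$ is arbitrary, the continuous function $\varphi_{\mu_0}$ is $G$-invariant.

Now take for $f(s,w)$ the real and imaginary parts of $e^{\mathrm{i}(us+\la v,w\ra)}$, with $u\in\R$ and $v\in F$. We find that the characteristic function of $\mu_0$ takes the same value at $u\theta+v$ and at $ug\theta+v$. Hence $\mu_0$ is invariant.
\end{proof}

\begin{example}
Take $G=O(k)$ and $E=\R^k$. Suppose that the step law is spread out and is not carried by a closed half-space bounded by a hyperplane through the origin. Then $(\|S_n\|)$ is Markov if and only if the step law is an exponential tilt of an $O(k)$-invariant law. This is a converse to the example of Rogers and Pitman \cite{RP}.
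\end{example}

\begin{example}
Let $z_1,z_2,\dots$ be i.i.d.\ vectors in $\mathbb{C}^d$ with a positive density $p$, and let $S_n=\sum_{j\leq n}z_jz_j^*$. Condition \textbf{T} is clear, and \textbf{S} holds because $S_d$ has a density. Hence the eigenvalues of $S_n$ form a Markov chain if and only if
\[
\frac1{2\pi}\int_0^{2\pi}p(e^{\mathrm{i}s}z)\,\dd s=q(\|z\|)\,e^{z^*\Theta z}\quad\text{a.e.}
\]
for some function $q$ and some $\Theta\in W$. The complex Gaussian case is covered by \cite{DW}.
\end{example}

\section{The eigenvalues at small times}

We return to an absolutely continuous L\'evy process $X$ in $\Hd$. Our goal is to deduce two-sidedness from the Markov property.

\subsection{Quantities seen both in the past and in the future}

Let $O_t$ be the set $O(\cdot)$ associated with the law of $X_t$, which is nonempty for all $t>0$. By (\ref{O}), $\bigcup_tO_t$ is an open additive semigroup, and so is its projection $O^\circ$ onto $W$. Put
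\[
C=\{cx:c>0,\ x\in O^\circ\}.
\]
This open cone is convex. Indeed, for $x,y\in O^\circ$ and $c>0$, choose positive integers $p,q$ with $y'=(cq/p)y\in O^\circ$; then $x+cy=(qx+py')/q\in C$. Moreover $Y_t\in\overline{C}$ a.s., since $(x+ns^\circ)/n\in C$ whenever $x\in O^\circ$, $s\in\supp X_t$ and $n\geq1$.

The set $C'$ of elements of $C$ with simple spectrum is dense in $C$. It is also connected, since we have removed a set of codimension at least three. Let
\[
\mathcal{U}=\{U\in U(d):U\lambda(x)U^*=x\text{ for some }x\in C'\}.
\]
The matrices $U$ belonging to a given $x$ form a torus, and these tori form a fiber bundle over $C'$. Hence $\mathcal{U}$ is open and connected.

Let $\sigma$ be a probability on $W$ and let $\gamma:\R^d\to\R^d$ be a Borel map. We say that $(\sigma,\gamma)$ is \emph{observable} if the following holds for every $t>0$ and $N\geq1$. There are random vectors $\eta_1^n,\dots,\eta_N^n$, measurable with respect to $(\lambda_s)_{s\geq t}$, such that as $n\to\infty$
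\begin{equation}\label{obs}
(X_t,\eta_1^n,\dots,\eta_N^n)\Rightarrow\big(X_t,\gamma(\dg_{X_t}\theta_1),\dots,\gamma(\dg_{X_t}\theta_N)\big),
\end{equation}
where the $\theta_j$ are i.i.d.\ with law $\sigma$ and independent of $X_t$; and there are also such vectors measurable with respect to $(\lambda_s)_{s\leq t}$.

\begin{lemma}\label{sample}
If $\lambda$ is Markov and $(\sigma,\gamma)$ is observable, then the law of $\gamma(\dg_U\theta)$, for $\theta$ with law $\sigma$, is the same for almost all $U\in\mathcal{U}$.
\end{lemma}

\begin{proof}
Let $g$ be bounded and continuous, and put $V(x)=\int g(\gamma(\dg_x\theta))\sigma(\dd\theta)$. Approximate $V$ by bounded continuous functions in $L^1$ of the law of $X_t$. Then (\ref{obs}) gives
\[
\limsup_{n\to\infty}\E\Big|\frac1N\sum_{j\leq N}g(\eta_j^n)-V(X_t)\Big|\leq\frac{\|g\|_\infty}{\sqrt N}.
\]
Thus, up to null sets, $V(X_t)$ is measurable with respect to the past of $\lambda$ and also with respect to its future. The Markov property gives $\E[V(X_t)^2|\lambda_t]=\E[V(X_t)|\lambda_t]^2$, so $V(X_t)$ is a.s.\ a function of $\lambda_t$. It follows that $V$ agrees Lebesgue-a.e.\ on $O_t$ with a function of the eigenvalues.

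Near a matrix with simple spectrum, the eigenvalues and the ordered eigenprojections are product coordinates, and $V$ depends only on the eigenprojections. So $V$ is a.e.\ constant near each point of $O_t$ with simple spectrum. Since $V(cx+c'I)=V(x)$ for $c>0$, the function $V$ is locally a.e.\ constant on $C'$, and hence a.e.\ constant there. Equivalently, $\int g(\gamma(\dg_U\theta))\sigma(\dd\theta)$ is a.e.\ constant on $\mathcal{U}$. Let $g$ range over a countable determining family.
\end{proof}

\begin{lemma}\label{three}
The pair $(\sigma,\gamma)$ is observable in each of the following cases.

(a) $\sigma$ is a weak limit of the laws of $Y_{t_n}/\|Y_{t_n}\|$ for some $t_n\downarrow0$, and $\gamma(v)=v/\|v\|$, with $\gamma(0)=0$.

(b) $\sigma$ is the law at time one of the Gaussian component of $Y$, and $\gamma(v)=v$.

(c) $X$ has jumps of rank one, $\nu$ is infinite, $\gamma(v)=v$, and $\sigma$ is a subsequential weak limit of the laws $\sigma_n$ of $\xi^\circ/\|\xi^\circ\|$, where $\xi$ is drawn from $\nu$ conditioned on $\|\xi^\circ\|>1/n$.
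\end{lemma}

\begin{proof}
Almost surely $X$ is continuous at $t$ and $X_t$ has simple spectrum. So if $\xi$ is an increment or a jump of $Y$ taken at times tending to $t$, the corresponding increment or jump of $\lambda(Y)$ is
\begin{equation}\label{had}
\dg_{X_t}\xi+o(\|\xi\|).
\end{equation}

(a) Let $\xi_1,\dots,\xi_N$ be the increments of $Y$ over the $N$ consecutive intervals of length $t_n$ just after $t$, or just before $t$. They are i.i.d., a.s.\ nonzero, and independent of $X_t$ in the first case. In the second case they are independent of $X_{t-Nt_n}$, which tends to $X_t$. In both cases
\[
\big(X_t,(\xi_j/\|\xi_j\|)_j\big)\Rightarrow\big(X_t,(\theta_j)_j\big).
\]
For each nonzero $\theta\in W$ we have $\dg_U\theta\neq0$ for almost all $U$, since this is a nonzero real analytic function of $U$. Thus $\dg_{X_t}\theta_j\neq0$ a.s. Let $\eta_j^n$ be the image under $\gamma$ of the $j$th increment of $\lambda(Y)$. Then (\ref{obs}) follows from (\ref{had}) and the continuous mapping theorem.

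(b) By the L\'evy--Khintchine formula, the law of $Y_s/\sqrt s$ tends to $\sigma$ as $s\downarrow0$. Argue as in (a), dividing the increments of $\lambda(Y)$ by $\sqrt{t_n}$.

(c) For a jump of rank one, $\|\Delta Y\|=(1-1/d)^{1/2}|\Delta\tr X|$, so $\|\Delta Y\|$ is determined by the jump of $\lambda$. Take the first $N$ jumps after $t$, or the last $N$ jumps before $t$, for which $\|\Delta Y\|>1/n$. For every $s\in(0,t)$, with probability tending to one these jumps exist and occur within distance $s$ of $t$. Along the chosen subsequence, their directions therefore converge in law to i.i.d.\ variables with law $\sigma$, independent of $X_{t-s}$ for every such $s$, and hence of $X_t$. Let $\eta_j^n$ be $\Delta\lambda(Y)/\|\Delta Y\|$ at the $j$th of these jumps, or zero if that jump does not exist, and use (\ref{had}).
\end{proof}

\subsection{Two-sidedness}

For a nonzero traceless diagonal matrix $D$ and a unit vector $\theta\in W$, put
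\[
f_{D,\theta}(U)=\la UDU^*,\theta\ra=\la D,\dg_U\theta\ra .
\]
By irreducibility of $W$, this function is not identically zero. For the same reason the Casimir operator acts on $W$ as a scalar, so
\begin{equation}\label{cas}
\mathcal{L}f_{D,\theta}=-c_df_{D,\theta},
\end{equation}
where $\mathcal{L}$ is the bi-invariant Laplacian on $U(d)$ and $c_d>0$.

\begin{lemma}\label{log}
For each such $D$, $\sup_{\|\theta\|=1}\int\big|\log|f_{D,\theta}(U)|\big|\,\dd U<\infty$.
\end{lemma}

\begin{proof}
Cover $U(d)$ by finitely many Cayley charts $U=U_0(I+\mathrm{i}A)(I-\mathrm{i}A)^{-1}$, with $A$ in the unit ball $B$ of $\Hd$. In each chart, $f_{D,\theta}=P_\theta(A)/\det(I+A^2)$, where $P_\theta$ is a real polynomial of degree at most $2d$. The map $\theta\mapsto P_\theta$ is linear and injective. So $\sup_B|P_\theta|$ is bounded above and away from zero for $\|\theta\|=1$. By the Remez inequality of Brudnyi and Ganzburg \cite{BrG}, for a nonzero polynomial $P$ of degree at most $2d$, the set $\{A\in B:|P(A)|\leq s\sup_B|P|\}$ has volume at most $c\,s^{1/(2d)}$, with $c$ depending only on $d$. The lemma follows.
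\end{proof}

\begin{theorem}\label{two}
Let $X$ be an absolutely continuous L\'evy process in $\Hd$ whose eigenvalue process is Markov. If $d\geq3$, or if $X$ has jumps of rank one, then $X$ is two-sided.
\end{theorem}

\begin{proof}
Suppose, on the contrary, that $\la a,X\ra$ is a subordinator for some nonzero $a\in W$.

\emph{The case $d\geq3$.} The open cone $C$ lies in $\{\la a,\cdot\ra>0\}$. Let $x_*$ be the point of $\overline{C}$ nearest to $a$. Then $\la a-x_*,y\ra\leq0$ for all $y\in\overline{C}$. Hence $x_*\neq0$ and
\begin{equation}\label{dual}
\la x_*,y\ra\geq0,\qquad y\in\overline{C}.
\end{equation}
Choose $\sigma$ as in Lemma \ref{three}(a), which is possible by compactness. It is carried by the unit vectors of $\overline{C}$. By Lemma \ref{sample}, there is a probability $\tau$ such that
\begin{equation}\label{tau}
\dg_U\theta/\|\dg_U\theta\|\ \text{ has law }\tau\text{ under }\sigma,\qquad\text{for a.e. }U\in\mathcal{U}.
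\end{equation}

We first recover from these directions some information on the lengths. Put
\[
u_D(U)=\int\log|f_{D,\theta}(U)|\,\sigma(\dd\theta),\qquad u(U)=\int\log\|\dg_U\theta\|\,\sigma(\dd\theta).
\]
Both are integrable on $U(d)$, by Lemma \ref{log} and the bounds $|f_{D,\theta}|/\|D\|\leq\|\dg_U\theta\|\leq1$. By (\ref{tau}),
\[
u_D=u+\int\log|\la D,v\ra|\,\tau(\dd v)\qquad\text{a.e. on }\mathcal{U},
\]
and the last integral is a finite constant.

Take $D=e_je_j^*-I/d$. Then $u_D(U)$ depends only on the $j$th column of $U$. So it is invariant under right multiplication by the stabilizer of $e_j$. Therefore $u$, as a distribution on $\mathcal{U}$, is annihilated by the left-invariant vector fields of each of these $d$ stabilizers. When $d\geq3$ every pair of indices omits some $j$, so these fields span the Lie algebra of $U(d)$. Since $\mathcal{U}$ is connected, $u$ is a.e.\ constant on $\mathcal{U}$. Hence every $u_D$ is a.e.\ equal to a finite constant on $\mathcal{U}$.

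From now on let $D=\lambda(x_*)$. Approximating $x_*$ by points of $C'$, we find $U_*\in\overline{\mathcal{U}}$ with $U_*DU_*^*=x_*$. Every subset of full measure of $\mathcal{U}$ accumulates at $U_*$, and $u_D$ is upper semicontinuous by Fatou's lemma. So $u_D(U_*)>-\infty$. Together with (\ref{dual}), this gives $\la x_*,\theta\ra>0$ for $\sigma$-a.e.\ $\theta$. Consequently
\[
\sigma\{\theta:f_{D,\theta}(U)>0\}\to1\qquad\text{as }U\to U_* .
\]
By (\ref{tau}), this probability is a.e.\ constant on $\mathcal{U}$, so the constant is one. By Fubini's theorem and continuity, for $\sigma$-a.e.\ $\theta$ the function $f=f_{D,\theta}$ is nonnegative on $\mathcal{U}$ and positive a.e.\ there.

For such $\theta$ and $s>0$, (\ref{cas}) gives $\mathcal{L}\log(f+s)\leq-c_df/(f+s)$ on $\mathcal{U}$. Integrate against a nonzero smooth function $\psi\geq0$ with compact support in $\mathcal{U}$, and let $s\downarrow0$. We obtain
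\[
\int(\mathcal{L}\psi)\log|f_{D,\theta}|\,\dd U\leq-c_d\int\psi\,\dd U .
\]
Integrating in $\theta$, as Lemma \ref{log} allows, gives $\int(\mathcal{L}\psi)u_D\,\dd U<0$. This is impossible, since $u_D$ is a.e.\ constant on $\mathcal{U}$.

\emph{The case of jumps of rank one.} Let $\sigma$ be as in (b) or (c) of Lemma \ref{three}. We claim that $\sigma$ is concentrated at zero. It has finite second moments, and it is carried by $\{\la a,\cdot\ra\geq0\}$, being a weak limit of laws carried by this set. By Lemma \ref{sample}, for traceless diagonal $D$ and $k=1,2$, the function
\[
U\mapsto\int\la UDU^*,\theta\ra^k\sigma(\dd\theta)
\]
is constant on $\mathcal{U}$. It is real analytic, so it is constant on $U(d)$. Thus the linear form $\int\la y,\theta\ra\sigma(\dd\theta)$ and the quadratic form $\int\la y,\theta\ra^2\sigma(\dd\theta)$ on $W$ are invariant. By irreducibility, the first vanishes and the second equals $c\|y\|^2$. Taking $y=a$ in the first gives $\la a,\theta\ra=0$ a.s., and then the second gives $c=0$. This proves the claim.

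Applied to (b), the claim shows that $Y$ has no Gaussian component. As the law of $Y_t$ has no atom, $\nu$ must be infinite. Then (c) applies and yields a measure $\sigma$ on the unit sphere, which contradicts the claim.
\end{proof}

\section{The Markov property of the eigenvalues of Hermitian L\'evy processes}

\subsection{The characterization}

\begin{theorem}\label{main}
Let $X$ be an absolutely continuous L\'evy process in $\Hd$ with triplet $(\mathcal{A},\nu,\Psi)$ and $X_0=0$. If $d=2$, assume in addition that $X$ is two-sided or has jumps of rank one. The following are equivalent.

(a) The process of eigenvalues of $X$ is Markov.

(b) $X$ is the Esscher transform of an invariant L\'evy process $Z$, with a parameter $\Theta\in W$.

(c) $\mathcal{A}$ commutes with unitary conjugations, and there is $\Theta\in W$ such that $e^{-\tr(\Theta\xi)}\nu(\dd\xi)$ is invariant and
\begin{equation}\label{drift}
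\Psi-\mathcal{A}\Theta+\int_{\|\xi\|\leq1}\big(e^{-\tr(\Theta\xi)}-1\big)\xi\,\nu(\dd\xi)\in\R I .
\end{equation}

In this case $-\Theta$ is the unique minimizer of $p\mapsto\E e^{\tr(pX_1)}$ on $W$, and the eigenvalue process is time-homogeneous with transition kernel (\ref{doob}).
\end{theorem}

\begin{proof}
Assume (a). Then $X$ is two-sided, by hypothesis or by Theorem \ref{two}. So the random walk $(X_n)_{n\geq0}$ satisfies \textbf{S} and \textbf{T}, and its eigenvalues form a Markov chain. By Theorem \ref{walk}, $e^{-\la\Theta,x\ra}\mathbb{P}(X_1\in\dd x)$ is finite and invariant for some $\Theta\in W$. The Esscher transform $Z$ of $X$ with parameter $-\Theta$ therefore exists, and $Z_1$ is invariant. The law of a L\'evy process is determined by its law at time one, so $Z$ is invariant. This gives (b). Proposition \ref{suff} gives the converse and the kernel.

When it exists, the transform of $X$ with parameter $-\Theta$ has Gaussian covariance $\mathcal{A}$, L\'evy measure $\nu_0=e^{-\la\Theta,\cdot\ra}\nu$, and drift equal to the left side of (\ref{drift}). By uniqueness of the triplet, it is invariant exactly under the conditions in (c). These conditions also ensure that it exists, because invariance of $\nu_0$ gives
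\[
\nu_0\{\|\xi\|>1\}\leq\int_{\|\xi\|>1}h_\Theta\,\dd\nu_0=\nu\{\|\xi\|>1\}<\infty .
\]
Thus (b) and (c) are equivalent.

Finally, $\E e^{\la p,X_1\ra}=e^{-\kappa}\E h_{p+\Theta}(Z_1)$ for $p\in W$. Since $Z_1$ is a.s.\ not scalar, the strict Jensen inequality gives $h_{p+\Theta}(Z_1)>1$ a.s.\ unless $p=-\Theta$.
\end{proof}

\subsection{Some consequences}

Our first corollary gives two situations in which invariance itself is necessary. Part (b) confirms, for these L\'evy processes, the suggestion of \cite{KT} recalled in the Introduction.

\begin{corollary}
Let $X$ be an absolutely continuous L\'evy process in $\Hd$.

(a) Suppose that $Y_1$ is symmetric, or integrable with mean zero. Then $\lambda$ is Markov if and only if $X$ is invariant.

(b) Under the assumptions of Theorem \ref{main}, $\lambda$ is Markov with respect to the filtration of $X$ if and only if $X$ is invariant.
\end{corollary}

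\begin{proof}
In both parts, invariance is sufficient because the law of $\lambda(x+X_t)$ then depends only on $\lambda(x)$.

(a) The process is two-sided, and $\E e^{\la p,X_1\ra}\geq1$ for all $p\in W$. So $\Theta=0$ in Theorem \ref{main}.

(b) Here $\lambda$ is also Markov in its own filtration, so $X$ is two-sided. For bounded continuous $f$, the function $x\mapsto\E f(\lambda(x+X_1))$ is continuous. By assumption and Lemma \ref{ball}, it agrees a.e.\ on each ball $B(mz,m)$ with a function of $\lambda(x)$, so it is invariant there. Every matrix can be moved into one of these balls by adding a scalar matrix. Hence the law of $\lambda(x+X_1)$ depends only on $\lambda(x)$, for all $x$.

Take $x=R\theta$ with $\theta\in W$ a unit vector. As $R\to\infty$, $\|R\theta+Y_1\|-R\to\la\theta,X_1\ra$. So the law of $(\la\theta,X_1\ra,\tr X_1)$ is unchanged when $\theta$ is conjugated, and the characteristic function of $X_1$ is invariant.
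\end{proof}

\begin{corollary}
Let $Z$ be an absolutely continuous invariant L\'evy process in $\Hd$, $d\geq2$, and let $M\in\Hd$ be non-scalar. The eigenvalues of $Z_t+tM$ form a Markov process if and only if all the jumps of $Z$ are scalar matrices.
\end{corollary}

\begin{proof}
Let $\mathcal{A}$ and $\nu$ be the covariance and the L\'evy measure of $Z$. By invariance, $\mathcal{A}$ acts on $W$ as multiplication by some $s\geq0$. By absolute continuity, either $s>0$ or $\nu$ charges non-scalar matrices. In the latter case $\la a,Z\ra$ has jumps of both signs for each nonzero $a\in W$, since $\la a,\cdot\ra$ takes both signs on every non-scalar orbit. In either case $Z_t+tM$ is two-sided, and Theorem \ref{main} applies.

If the jumps are scalar, condition (c) holds with $\Theta=M^\circ/s$. Conversely, suppose that (c) holds. Then $\Theta\neq0$, because $Z_t+tM$ is not invariant. Both $\nu$ and $e^{-\la\Theta,\cdot\ra}\nu$ are invariant, so for each $U$ we have $\la U\Theta U^*,\xi\ra=\la\Theta,\xi\ra$ for $\nu$-a.e.\ $\xi$. Averaging over $U$ shows that the right side vanishes $\nu$-a.e. The conjugates of $\Theta$ span $W$, so $\xi^\circ=0$ for $\nu$-a.e.\ $\xi$.
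\end{proof}

\begin{remark}
(a) A Brownian motion in $\Hd$ with nondegenerate covariance $\mathcal{A}$ and any drift is two-sided. By Theorem \ref{main}, for every $d\geq2$ its eigenvalues are Markov if and only if $\mathcal{A}x=sx+s'\tr(x)I$ for some constants $s,s'$. This contains the complex Hermitian case of the negative result of \cite{FTY}. It also shows that the Kronecker covariance $\mathcal{A}x=\Sigma x\Sigma$, with $\Sigma$ positive definite, gives Markov eigenvalues only when $\Sigma$ is scalar.

(b) Absolute continuity cannot simply be dropped. Real symmetric Brownian motion is one counterexample. For a two-sided example whose values span $\Hd$, take a basis $A_1,\dots,A_{d^2}$ with rationally independent traces. Let $X_t=\sum_i(N_i(t)-N_i'(t))A_i$, with independent Poisson processes $N_i,N_i'$. Then $\tr X_t$ determines $X_t$, so the eigenvalues are Markov. No exponential tilt of the L\'evy measure is invariant, since it has finite support and charges non-scalar matrices.

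(c) One absolutely continuous case is not decided here: $d=2$, when some $\tr(aX_t)$ with $a\in W\setminus\{0\}$ is monotone and the jumps are not all of rank one. The proof of Theorem \ref{two} does not cover it, because the stabilizers of $e_1$ and $e_2$ generate only the diagonal subgroup of $U(2)$.
\end{remark}

\end{document}
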